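# Mixture of Experts Learn the Latent Cluster Structure at the Information-Theoretic Limit, Even When Clusters Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of experts (MoE) is meant to split a heterogeneous task into simple ones. Kawata et al. (2025) proved that gradient-based training does so for regression over $C=O(1)$ well-separated Gaussian clusters in $\mathbb R^d$. They use $\tilde O(d^{k-1})$ samples, where $k\ge3$ is the information exponent, and they ask whether an MoE can reach the information-theoretic limit. We show that it can. A four-phase gradient method trains $C$ experts of constant width to error $\epsilon$ from $O(Cd/\epsilon^2)+\mathrm{poly}(C,\rho)\,d$ samples, where $\rho$ bounds the norms of the cluster means. A lower bound matches the first term up to a constant factor. The number of clusters may grow with $d$, and no separation is needed: the router and all tasks are recovered even if the means coincide.

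## 1 Introduction

A mixture of experts (Jacobs et al., 1991) combines small models through a router, so that each model can take over one homogeneous part of the data. Kawata et al. (2025) proved that this happens in a nonlinear regression problem. Their inputs come from Gaussian clusters, and the label in each cluster is a local single-index polynomial plus a multiple of a global one. Their main theorem (Theorem 4.6) gives $L^1$ error $\epsilon$ from $\tilde O(d^{k-1}+d\epsilon^{-2}+\epsilon^{-3})$ samples.

That theorem leaves two gaps. First, the teacher has only $O(Cd)$ parameters, and the authors leave open whether an MoE can approach this limit. Second, the proof needs clusters so far apart that the router essentially never errs.

We close both gaps by training on the MoE likelihood and on terms of its Taylor expansion. These terms are nonlinear in the label, so the exponent of $d$ no longer depends on $k$. They also let a partly trained expert single out its own cluster in expectation, even when no individual sample can be classified.

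**Contributions.** Theorems 4.1 and 4.2 compare with the earlier theorem as follows. Here $\zeta^2$ is the noise variance.

| | Kawata et al. (2025) | This paper |
|---|---|---|
| Samples | $\tilde O(d^{k-1}+d\epsilon^{-2}+\epsilon^{-3})$ | $O(Cd\epsilon^{-2})+\mathrm{poly}(C,\rho)\,d$ |
| Lower bound for all estimators | none | $\Omega(\zeta^2Cd\epsilon^{-2})$ |
| Cluster means | far apart | may coincide |
| Number of clusters | $O(1)$ | may grow polynomially in $d$ |
| Experts | $O(C\log C)$ | $C$ |
| Neurons per expert | $O(1/\epsilon)$ | $O(1)$ |

**Notation.** $\mathrm{He}_i$ is the monic Hermite polynomial and $H_i=\mathrm{He}_i/\sqrt{i!}$. The letter $K$ and the symbols $O(\cdot)$, $\Omega(\cdot)$ involve constants depending only on the numbers $p,B$ of Assumption 3.1. Both $\mathrm{poly}(C,\rho)$ and $\Lambda$ denote a quantity $(C(1+\rho))^K$. The values of $K$ and $\Lambda$ may change between occurrences. Matrix norms are operator norms, $\hat{\mathbb E}$ is a batch average, and $\mathbb E_c$ is expectation within cluster $c$.

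## 2 Related Works

**Theory of Mixture of Experts.** Chen et al. (2022) analyzed MoE training on clustered classification data. From Kawata et al. (2025) we take the data model and the order of learning: local tasks, then the router, then the global task. Liao and Kyrillidis (2025) study population gradient flow for a soft-routed teacher. Candocia et al. (2026) use essentially our gate and likelihood, which go back to Xu et al. (1994). They prove convergence of population gradient EM for linear experts, under separation of order at least $\sqrt d$. Ghosh et al. (2026) give nearly optimal rates for the exact least-squares MoE estimator, with a lower bound for linear experts. Abedsoltan et al. (2026) study specialization of dense networks on clustered single-index data.

Spectral and tensor methods for mixtures of nonlinear regressions appear in Sedghi et al. (2016), Makkuva et al. (2019) and Zhang et al. (2022). Makkuva et al. also transform the labels and learn the experts before the gate. Yi et al. (2016) combine a tensor initialization with local refinement for mixed linear regression.

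**Gradient-based Feature Learning.** Online SGD learns a single-index model from about $d^{k-1}$ samples (Ben Arous et al., 2021), and correlational query bounds suggest a barrier at $d^{k/2}$ (Damian et al., 2022). Label transformations pass this barrier for polynomial links (Chen and Meka, 2020; Lee et al., 2024; Damian et al., 2025). Our Lemma A.1 adapts that idea. Zhang et al. (2025) use first-layer training as a power iteration. Ren and Lee (2024) use second-order terms to find a subspace and higher-order terms to find directions in it. We also use tensor power iteration (Anandkumar et al., 2014) and averaged SGD (Polyak and Juditsky, 1992; Bach and Moulines, 2011).

For a few well-separated clusters, one could get near-linear dependence on $d$ by clustering first and then applying a multi-index method. That route is unavailable under overlap. To our knowledge, neither the sharp rate nor recovery without separation was known for this model.

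## 3 Problem Setting and Preliminaries

### 3.1 Data Generation

**Assumption 3.1 (Teacher Models).** Fix integers $3\le k\le p$ and a constant $B\ge1$. Let $C\ge2$ and $d\ge2C+1$. Draw a hidden $c\sim\mathrm{Unif}[C]$, then $x\sim N(\mu_c,I_d)$, and set
$$y=F_c^*(x)+\nu,\qquad F_c^*(x)=f_c^*(w_c^{*\top}x)+s_c\,g^*(w_g^{*\top}x).$$
The noise $\nu\sim N(0,\zeta^2)$ is independent, $0\le\zeta\le B$, $\|\mu_c\|\le\rho$, and $w_c^*,w_g^*$ are unit vectors. The links are $f_c^*=\sum_{i=k}^p\beta_{c,i}H_i$ and $g^*=\sum_{i=k}^p\gamma_iH_i$, with
$$\|\beta_c\|=\|\gamma\|=1,\qquad|\beta_{c,k}|,|\gamma_k|\ge1/B,\qquad1/B\le|s_c|\le B,\qquad\textstyle\sum_cs_c=0.$$

**Assumption 3.2 (Task Correlation).** For distinct $i,j\in[C]\cup\{g\}$ and all $c$, we have $|w_i^{*\top}w_j^*|\le\kappa$ and $|w_i^{*\top}\mu_c|\le\kappa$.

The model of Kawata et al. is a special case, with $C=O(1)$, $\rho=\mathrm{polylog}\,d$ and $\kappa=\tilde O(d^{-1/2})$. They also require even $k$, $|\beta_{c,k}|=|\gamma_k|$ and $w_i^{*\top}\mu_c=0$. We drop these three conditions.

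When clusters overlap, $x$ does not determine $c$. The target is then the regression function $F^*(x)=\mathbb E[y\mid x]$.

### 3.2 Structure of the MoE

There are $C$ experts. Each has an affine gate and is a two-layer network with polynomial activations:
$$h_m(x)=\theta_m^\top x-\tfrac12\|\theta_m\|^2,\qquad f_m(x)=\sum_{i=k}^p\big[a_{m,i}H_i(w_m^\top x)+b_{m,i}H_i(u_m^\top x)\big].$$
Let $\vartheta$ collect all these weights and a variance parameter $\tau$. The soft output is $F_\vartheta=\sum_m\pi_mf_m$, where $\pi=\mathrm{softmax}(h)$. The top-1 output uses only an expert with the largest $h_m(x)$. The loss is
$$\ell_\vartheta(x,y)=-\log\sum_m\tau^{-1/2}\exp\Big(h_m(x)-\frac{(y-f_m(x))^2}{2\tau}\Big).$$
Up to a term free of $\vartheta$, this is the negative log-density of the law $\mathbb P_\vartheta$ in which $m$ is uniform, $x\sim N(\theta_m,I)$ and $y\sim N(f_m(x),\tau)$.

The learner adds independent $N(0,1)$ noise to each label. From now on $y$ and $\nu$ include it, except in the lower bound. The data then have law $\mathbb P_{\vartheta^*}$, where
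$$(\theta_c,w_c,u_c,a_c,b_c)=(\mu_c,w_c^*,w_g^*,\beta_c,s_c\gamma),\qquad\tau=1+\zeta^2.$$
In particular $F^*=F_{\vartheta^*}$.

We may permute the experts, or flip the sign of some $w_m$ or $u_m$ together with its odd coefficients. These *symmetries* are isometries that preserve $\ell$ and $F$.

### 3.3 Training Algorithm

To motivate the early objectives, take $\tau=1$ and one idle expert, with $\theta=0$ and $f=0$. Add a second expert $(h,f)$ with mixture weight $\omega$. The derivative of the log-likelihood at $\omega=0$ is
$$e^{h(x)}e^{yf(x)-f(x)^2/2}-1=e^{h(x)}\sum_{q\ge0}\frac{\mathrm{He}_q(y)f(x)^q}{q!}-1 .$$
The term $q=1$ is a gated correlation, the kind of objective used by Kawata et al. If $f$ is a bias plus neurons, the higher terms contain $\mathrm{He}_q(y)$ times one neuron and $\mathrm{He}_q(y)$ times a product of two neurons. Phases I–III ascend such terms.

The algorithm takes a small $\delta>0$, a horizon $T$, and the constant $Q$ of Lemma A.1. Each batch is fresh and has $n=\lceil d\delta^{-8}\rceil$ samples.

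**Subroutine $\mathrm{Explore}(\psi,\theta,P,J)$.** Clip the weight $\psi(x,y)$ to $[-\delta^{-2},\delta^{-2}]$. For an orthogonal projector $P$, put
$$\hat A=P\,\hat{\mathbb E}\big[\mathrm{clip}(\psi)\big((x-\theta)(x-\theta)^\top-I\big)\big]P .$$
Start from a standard Gaussian $U\in\mathbb R^{d\times J}$. Repeat $U\leftarrow\mathrm{orth}(U+\delta\hat AU)$ for $\lceil\delta^{-3}\log d\rceil$ steps, where orth is Gram–Schmidt. This is gradient ascent on $\frac12\mathrm{tr}(U^\top\hat AU)$, the correlation of $\mathrm{clip}(\psi)$ with $J$ auxiliary quadratic neurons.

**Algorithm 1.**

*Phase I: exploration.*

1. On one batch, run $\mathrm{Explore}(\pm\mathrm{He}_q(y),0,I,2C+1)$ for both signs and $1\le q\le Q$. Let $\Pi$ project onto the span of all outputs.
2. For $m=1,\dots,C$ in turn, draw $\xi\sim N(0,I_d)$ and let $w_m$ be the normalization of $(I-\sum_{l<m}w_lw_l^\top)\Pi\xi$. Then replace $w_m$ by the normalized gradient of $\hat{\mathbb E}[yH_k(w_m^\top x)]$, $\lceil1/\delta\rceil$ times, with a new batch each time.

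*Phase II: second layer and router.* On one batch, take one gradient step from zero for each:
$$a_{m,i}=C\,\hat{\mathbb E}[yH_i(w_m^\top x)],\qquad\theta_m=\frac C{a_{m,k}}(I-w_mw_m^\top)\hat{\mathbb E}[yH_k(w_m^\top x)\,x].$$

*Phase III: global task.* For each $m$, run $\mathrm{Explore}(\pm\mathrm{He}_q(y)H_k(w_m^\top x),\theta_m,I-w_mw_m^\top,1)$ for both signs and $2\le q\le Q$. Let $u_m$ be the output $u$ with the largest value $u^\top\hat Au$. On a new batch, set
$$b_{m,i}=\frac{C}{2a_{m,k}}\hat{\mathbb E}[\mathrm{He}_2(y)H_k(w_m^\top x)H_i(u_m^\top x)],\qquad\tau=\hat{\mathbb E}y^2-\frac1C\sum_m(\|a_m\|^2+\|b_m\|^2).$$

*Phase IV: joint SGD.* Starting from the resulting $\vartheta_0$, take $2T$ steps $\vartheta_{t+1}=\vartheta_t-\eta\nabla\ell_{\vartheta_t}(x_t,y_t)$ on fresh samples, with $\eta=d^{-1/3}T^{-2/3}$. Output $\hat\vartheta=\frac1T\sum_{t=T}^{2T-1}\vartheta_t$.

## 4 Main Results

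We first state what no estimator can do, and then show that the MoE meets this limit.

### 4.1 Limitations of Any Estimator

#### 4.1.1 Main Theorem

**Theorem 4.1.** Fix links, coefficients $s_c$, means and $\zeta>0$ as in Assumption 3.1, with $d\ge4C+2$. Let $\epsilon\le1/K$ and $\kappa\ge K\epsilon^2\sqrt{(\log C)/d}$. Suppose that, for all directions satisfying Assumption 3.2, an estimator $\hat F$ achieves $\mathbb E_{c,x}|\hat F(x)-F_c^*(x)|\le\epsilon$ with probability at least $0.99$. Then it uses at least $\zeta^2Cd/(K\epsilon^2)$ samples.

#### 4.1.2 Proof Sketch

Perturb each local direction by a sign vector of length about $\epsilon$. An accurate predictor reveals most of the signs. Each sample carries only $O(\epsilon^2/(\zeta^2Cd))$ information about a given sign. Appendix B has the proof.

### 4.2 Learning Dynamics of MoE

#### 4.2.1 Main Theorem

**Theorem 4.2.** There is a constant $K_0=K_0(p,B)$ with the following property. Put $\delta=(C(1+\rho))^{-K_0}$. Let Assumptions 3.1 and 3.2 hold with $\kappa\le\delta^2$, and let $T\ge d/\delta$. With probability at least $0.99$, the output of Algorithm 1 satisfies all of the following.

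**(a) Prediction.** $\mathbb E_x|F_{\hat\vartheta}(x)-F^*(x)|\le K\sqrt{Cd/T}$.

**(b) Recovery.** Up to a symmetry, $\|\hat\vartheta-\vartheta^*\|\le\mathrm{poly}(C,\rho)\sqrt{d/T}$.

**(c) Sparse routing.** Let $R=\min_{c\ne c'}\|\mu_c-\mu_{c'}\|$. If $\hat F$ is the soft output or the top-1 output, then
$$\mathbb E_{c,x}|\hat F(x)-F_c^*(x)|\le K\sqrt{Cd/T}+KCe^{-R^2/32}.$$

The algorithm uses $2T+\mathrm{poly}(C,\rho)\,d$ samples and $O(CdT)+\mathrm{poly}(C,\rho)\,d^2\log d$ operations.

Thus error $\epsilon$ in (a) costs $O(Cd/\epsilon^2)+\mathrm{poly}(C,\rho)\,d$ samples. In the setting of Kawata et al. this is $O(d/\epsilon^2)+\tilde O(d)$ for every $k$. Their correlation level $\kappa=\tilde O(d^{-1/2})$ allows $C$ to be a small power of $d$, and $\kappa=0$ allows any $C\le(d-1)/2$.

Part (c) is their error criterion. Once $R\ge K\sqrt{\log(C/\epsilon)}$, the second term in (c) is at most $\epsilon$. If also $\zeta=\Theta(1)$ and $\epsilon\le1/\mathrm{poly}(C,\rho)$, Theorem 4.1 shows that the total sample size is optimal up to a constant factor.

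Even without separation, Jensen's inequality gives $\mathbb E|F^*-F|\le\mathbb E|F_c^*-F|$ for every function $F$ of $x$. Hence (a) implies
$$\mathbb E|F_{\hat\vartheta}-F_c^*|\le2\inf_F\mathbb E|F-F_c^*|+K\sqrt{Cd/T}.$$

#### 4.2.2 Proof Sketch

Phases I–III need only accuracy $1/\mathrm{poly}(C,\rho)$, so we analyze them through a nearby model with exactly orthogonal directions. Phase IV is analyzed under the true model and removes the resulting bias. Appendix C has the proofs.

**Phase I (Exploration Stage).** Some $\mathrm{He}_q(y)$ has a second-order correlation with each local direction. The learned subspace therefore gives initial overlaps that do not shrink with $d$. The ordinary correlation then drives each expert to a different cluster (Lemmas C.1 and C.2).

**Phase II (Router Learning Stage).** The weight $yH_k(w_c^{*\top}x)$ averages to zero in every cluster except $c$. One router step therefore finds $\mu_c$, whatever the overlap (Lemma C.3).

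**Phase III (Expert Learning Stage).** The same isolation prevents the global task from cancelling across clusters. What remains is a rank-one signal along $w_g^*$ (Lemma C.4).

**Phase IV (Joint Training Stage).** Isolation also bounds the Fisher information below by $1/\mathrm{poly}(C,\rho)$, with no separation (Lemma C.5). Averaged SGD then has error $O(\sqrt{Cd/T})$ in the Fisher norm (Lemma C.6). That norm controls the prediction error with a constant free of $C$ and $\rho$.

## 5 Conclusion

A gradient-trained MoE learns the clustered model of Kawata et al. at the optimal rate, and it recovers the latent structure when the clusters overlap.

**Implications and Future Directions.** The gain comes from changing the training objectives. We make no claim about the original algorithm, ReLU experts, or end-to-end SGD from a random start. Our algorithm is given $C,k,p,B$ and the bound $\rho$. The polynomial in the $\epsilon$-free term is large and not optimized. Its best degree, and the case of strongly correlated tasks, remain open.

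## A Preliminaries

In the appendices, $\Lambda$ never depends on $K_0$. Each of the finitely many inequalities $\Lambda\delta^a\le1$ that we use, with $a>0$ fixed, therefore holds once $K_0$ is large.

### A.1 Hermite Polynomials

The $H_i$ are orthonormal under $N(0,1)$. They satisfy $H_i'=\sqrt iH_{i-1}$ and $zH_i=\sqrt{i+1}H_{i+1}+\sqrt iH_{i-1}$. For $f=\sum_{i\ge k}\beta_iH_i$, the lowest Hermite terms of $f'$, $zf$ and $zf'$ are therefore, in order,
$$\sqrt k\,\beta_kH_{k-1},\qquad\sqrt k\,\beta_kH_{k-1},\qquad\sqrt{k(k-1)}\,\beta_kH_{k-2}.\tag{1}$$

**Lemma A.1.** Let $y=f(z_1)+sg(z_2)+\nu$, where $z_1,z_2\sim N(0,1)$ and $\nu\sim N(0,\tau)$ are independent. Assume that $f,g,s$ obey the bounds of Assumption 3.1 and that $1\le\tau\le1+B^2$. Put
$$\lambda_q=\mathbb E[\mathrm{He}_q(y)\mathrm{He}_2(z_1)],\qquad\lambda_q'=\mathbb E[\mathrm{He}_q(y)H_k(z_1)\mathrm{He}_2(z_2)].$$
There is $Q=Q(p,B)$ such that $\max_{1\le q\le Q}|\lambda_q|\ge1/K$ and $\max_{2\le q\le Q}|\lambda_q'|\ge1/K$.

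*Proof.* Let $M=\max_{[-1,1]}|f|$. Then
$$\mathbb E[f^{2j}\mathrm{He}_2]\ge3(2M)^{2j}\,\mathbb P(|z|\ge2,\ |f(z)|\ge2M)-M^{2j},$$
which is positive for large $j$. So there is a least $j\ge1$ with $\mathbb E[f^j\mathrm{He}_2]\ne0$. Expanding $\mathrm{He}_j(y)$ in monomials $f^ag^b\nu^l$ gives $\lambda_j=\mathbb E[f^j\mathrm{He}_2]\ne0$.

Let $j'$ be the corresponding index for $g$. A monomial contributes to $\lambda'_{j'+1}$ only if $a\ge1$ and $b\ge j'$. Hence $\lambda'_{j'+1}=(j'+1)\beta_ks^{j'}\mathbb E[g^{j'}\mathrm{He}_2]\ne0$.

Each $\lambda_q$ and $\lambda_q'$ is continuous on the compact set of admissible $(f,g,s,\tau)$. A finite subcover gives $Q$ and $K$. ∎

### A.2 Regularity and an Orthogonal Reference Model

Let $\mathcal N$ be the convex set of parameters with
$$\|\theta_m\|\le\rho+1,\quad\|w_m\|,\|u_m\|\le2,\quad\|a_m\|,\|b_m\|\le B+1,\quad\tfrac12\le\tau\le B^2+2.$$
It contains the ball of radius $1/2$ about $\vartheta^*$.

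Call a function *tame* if it is a polynomial in $y$ and at most $K$ forms $e^\top x$ with $\|e\|\le1$, of degree at most $K$ and with coefficients at most $\Lambda$. Under any $\mathbb P_\vartheta$ with $\vartheta\in\mathcal N$, each fixed moment of a tame function is at most $\Lambda$. Write $\mathcal I(\vartheta)=\mathbb E_\vartheta[\nabla\ell_\vartheta\nabla\ell_\vartheta^\top]$.

**Lemma A.2.** Let $\vartheta,\vartheta'\in\mathcal N$. Every derivative of order one to three of $\ell_\vartheta$ or $F_\vartheta$, along unit parameter directions, has $L^4(\mathbb P_{\vartheta'})$ norm at most $\Lambda$. For tame $\psi$,
$$|\mathbb E_\vartheta\psi-\mathbb E_{\vartheta'}\psi|\le\Lambda\|\vartheta-\vartheta'\|,\qquad\|\mathcal I(\vartheta)-\mathcal I(\vartheta')\|\le\Lambda\|\vartheta-\vartheta'\|.$$

*Proof.* The directional derivatives of $h_m$, $f_m$ and $(y-f_m)^2/(2\tau)+\frac12\log\tau$ are tame. By the chain rule, each derivative in the statement is a sum of at most $\Lambda$ terms. Each term is a tame function times a product of softmax weights, which lie in $[0,1]$. This proves the first claim.

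For a unit direction $\Delta$, we have $\partial_\Delta\mathbb E_\vartheta\psi_\vartheta=\mathbb E_\vartheta[\partial_\Delta\psi_\vartheta-\psi_\vartheta\,\partial_\Delta\ell_\vartheta]$. Differentiation under the integral is valid because the densities have Gaussian tails in $x$ and $y-f_m(x)$, while all other factors grow polynomially. Apply this to $\psi$ and to $(\partial_{\Delta'}\ell_\vartheta)^2$ for unit $\Delta'$, use Hölder's inequality, and integrate along the segment. ∎

Let $W$ have columns $w_1^*,\dots,w_C^*,w_g^*$. Define
$$W^\circ=W(W^\top W)^{-1/2},\qquad\mu_c^\circ=(I-W^\circ W^{\circ\top})\mu_c.$$
Since $\|W^\top W-I\|\le C\kappa$, we have $\|W^\circ-W\|\le C\kappa$ and $\|\mu_c^\circ-\mu_c\|\le\Lambda\kappa$. Substituting these directions and means in $\vartheta^*$ gives $\vartheta^\circ\in\mathcal N$ with
$$\|\vartheta^\circ-\vartheta^*\|\le\Lambda\delta^2.\tag{2}$$
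The directions $w_i^\circ$ are orthonormal and orthogonal to every $\mu_c^\circ$. Write $\mathbb E^\circ$ for expectation in this model, $z_i=w_i^{\circ\top}x$, and $P_c=I-w_c^\circ w_c^{\circ\top}$. Let $\lambda_{c,q},\lambda'_{c,q}$ be the numbers of Lemma A.1 for cluster $c$.

**Isolation.** In every cluster of the reference model, $z_c$ is standard normal and independent of $(P_cx,\nu)$. So for $j\ge2$, the product of $H_j(z_c)$ with any function affine in $z_c$, with coefficients depending on $(P_cx,\nu)$, has mean zero. Moreover $y$ depends on $z_c$ only in cluster $c$, and there only through $f_c^*$.

### A.3 Batch Averages and Orthogonal Iteration

**Lemma A.3.** Fix the following before a batch is drawn: a function $\Psi$ with at most $d$ coordinates such that $e^\top\Psi$ is tame for every unit $e$, and arguments of Explore with $\psi$ tame and $\|\theta\|\le\rho+1$. Define $A$ like $\hat A$, but with $\mathbb E^\circ$ and without clipping. Each of the bounds
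$$\|\hat{\mathbb E}\Psi-\mathbb E^\circ\Psi\|\le\delta,\qquad\|\hat A-A\|\le\delta$$
fails with probability at most $\delta^3$.

*Proof.* By Lemma A.2 and (2), replacing $\mathbb E$ with $\mathbb E^\circ$ costs $\Lambda\delta^2$ in either norm. Next, $\mathbb E\|\hat{\mathbb E}\Psi-\mathbb E\Psi\|^2\le\Lambda d/n\le\Lambda\delta^8$. Chebyshev's inequality gives the first bound.

Since $|\psi-\mathrm{clip}(\psi)|\le\delta^2\psi^2$, clipping costs $\Lambda\delta^2$. For unit $e$, the variable $\mathrm{clip}(\psi)((e^\top(x-\theta))^2-1)$ has sub-exponential norm at most $\Lambda\delta^{-2}$. Bernstein's inequality on a $1/4$-net of size $9^d$ gives
$$\|\hat A-\mathbb E\hat A\|\le\Lambda\delta^{-2}\sqrt{(d+1/\delta)/n}\le\Lambda\delta^{3/2},$$
except with probability $2e^{-1/\delta}$. ∎

The population quantities in Phases II and III are $\Lambda$-Lipschitz in the plugged-in vectors $w_m,u_m,\theta_m$, because the directional derivatives of their integrands are tame.

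**Lemma A.4.** Let $A$ be symmetric, of rank at most $J\le d$, with $\|A\|\le\Lambda$. Suppose $\|\hat A-A\|\le\delta'$, where $\delta\le\delta'\le1$. With probability at least $1-2\delta^2$, the output span of Explore is within $\delta^2$ of every unit vector $e$ spanned by eigenvectors of $\hat A$ with eigenvalues at least $2\delta'$.

*Proof.* The case $J=d$ is trivial. Otherwise, Weyl's inequality bounds the $(J+1)$st largest eigenvalue of $\hat A$ by $\delta'$. In an ordered eigenbasis, write $I+\delta\hat A=\mathrm{diag}(D_1,D_2)\succ0$ with $D_1$ of size $J$. Write the Gaussian start as $(G_1;G_2)$, and $e=(e_1;0)$.

After $N$ steps the span contains $(e_1;\,D_2^NG_2G_1^{-1}D_1^{-N}e_1)$. Its distance from $e$ is at most
$$\Big(\frac{1+\delta\delta'}{1+2\delta\delta'}\Big)^N\|G_2\|\|G_1^{-1}\|\le d^{-1/(2\delta)}\|G_2\|\|G_1^{-1}\|.$$
Markov's inequality gives $\|G_2\|\le d/\delta$ except with probability $\delta^2$. Each row of $G_1^{-1}$ has norm distributed as $1/|N(0,1)|$, so $\|G_1^{-1}\|\le d^{3/2}/\delta^2$ except with probability $\delta^2$. Finally $d^{5/2-1/(2\delta)}\delta^{-3}\le\delta^2$ for small $\delta$, since $d\ge5$. ∎

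## B Proof of the Limitations of Any Estimator

We use Assouad's method. Put $d'=d-2C-1\ge d/2$. Choose orthonormal vectors $e_0,\dots,e_C$ and $d'$ further ones, all orthogonal to the means. Identify the span of the last $d'$ with $\mathbb R^{d'}$. For $\sigma\in\{\pm1\}^{C\times d'}$, set
$$w_g^*=e_0,\qquad w_c^*=\sqrt{1-r^2}\,e_c+r\sigma_c/\sqrt{d'},\qquad r=10\cdot3^p\epsilon\le\tfrac12.$$
Draw $\sigma$ uniformly. By Hoeffding's inequality, with probability at least $0.99$ all correlations are at most $r^2\sqrt{2\log(100C^2)/d'}\le\kappa$.

Two choices $w,w'$ of $w_c^*$ have $w^\top w'\ge0$. The squared $L^2$ distance of their targets in cluster $c$ is therefore
$$2\sum_i\beta_{c,i}^2\big(1-(w^\top w')^i\big)\in\big[\|w-w'\|^2,\ p\|w-w'\|^2\big].\tag{3}$$
Gaussian polynomials of degree at most $p$ satisfy $\|\cdot\|_4\le3^{p/2}\|\cdot\|_2$ (O'Donnell, 2014). Hölder's inequality then gives $\|\cdot\|_1\ge3^{-p}\|\cdot\|_2$.

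If a fraction $h_c$ of the signs in row $c$ differ, then $\|w-w'\|=2r\sqrt{h_c}\ge2rh_c$. So two arrays that differ in a fraction $h$ of all entries have targets at $L^1$ distance at least $20\epsilon h$.

Let $\hat\sigma$ index the target closest to $\hat F$. When $\hat F$ has error at most $\epsilon$, at most a fraction $0.1$ of $\hat\sigma$ is wrong. The expected wrong fraction is thus at most $0.12$.

Now suppose there are $n'$ samples, and reveal their cluster labels. By (3), flipping one sign gives a Kullback–Leibler divergence of at most $2n'pr^2/(Cd'\zeta^2)$. If this were at most $1/2$, Pinsker's inequality would bound the total variation by $1/2$. Each sign would then be wrong with probability at least $1/4$, a contradiction. Hence $n'>\zeta^2Cd'/(4pr^2)$. ∎

## C Proof of MoE Training

Phases I–III use at most $\Lambda/\delta$ batch averages and $\Lambda$ calls to Explore. Apply Lemmas A.3 and A.4 to each, conditionally on the success of the earlier steps. Their total failure probability is at most $\Lambda\delta^2\le0.001$. We assume below that none fails.

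### C.1 Exploration Stage

**Lemma C.1.** Every unit $e\in\mathrm{span}(w_1^\circ,\dots,w_C^\circ)$ satisfies $\|\Pi e\|\ge\sigma$, where $\sigma=1/\Lambda$.

*Proof.* The matrix $A_q=\mathbb E^\circ[\mathrm{He}_q(y)(xx^\top-I)]$ annihilates every vector orthogonal to the directions and means. So its rank is at most $2C+1$.

Split $\hat A_q$ into its spectral parts on $[2\delta,\infty)$, $(-2\delta,2\delta)$ and $(-\infty,-2\delta]$. Lemma A.4, applied with both signs, gives
$$\|A_q(I-\Pi)\|\le\delta+2\delta+\Lambda\delta^2\le4\delta.$$
By independence of the $z_c$, we have $w_c^{\circ\top}A_qw_{c'}^\circ=\mathbf 1\{c=c'\}\lambda_{c,q}/C$. Pick $c$ with $|e^\top w_c^\circ|\ge C^{-1/2}$, and pick $q$ by Lemma A.1. Then
$$C^{-3/2}/K\le\|A_qe\|\le\Lambda\|\Pi e\|+4\delta.\qquad∎$$

**Lemma C.2.** Except with probability $0.001$, after Phase I and up to a symmetry, $\|w_c-w_c^\circ\|\le\Lambda\delta$ for every $c$.

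*Proof.* Define the *scores* of a vector $w$ by $X_c=|\beta_{c,k}|^{1/(k-2)}|w^\top w_c^\circ|$. The prefactor lies in $[1/B,1]$.

*Convergence from a gap.* As a polynomial in $z_i$, the function $H_k(w^\top x)$ equals $(w^\top w_i^\circ)^kH_k(z_i)$ plus terms of lower degree. Those terms are orthogonal to the links. Since $\sum_cs_c=0$, for every $w\in\mathbb R^d$,
$$\mathbb E^\circ[yH_k(w^\top x)]=\frac1C\sum_c\beta_{c,k}(w^\top w_c^\circ)^k.$$

Let $\chi=1/\Lambda\le1/(4B\sqrt C)$. Suppose a unit $w$ has an index $c_*$ with
$$X_{c_*}\ge\chi,\qquad r:=\max_{c\ne c_*}X_c/X_{c_*}\le1-\chi.\tag{4}$$
The batch gradient is a positive multiple of
$$\sum_c\pm|\beta_{c,k}|^{-1/(k-2)}(X_c/X_{c_*})^{k-1}w_c^\circ+\mathrm{err},\qquad\|\mathrm{err}\|\le\delta_0:=C\delta\chi^{1-k}.\tag{5}$$
After normalization, the new leading score is at least $(1-\delta_0)/(B\sqrt C+\delta_0)\ge\chi$. The new ratio is at most
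$$\frac{r^2+\delta_0}{1-\delta_0}\le(1-\chi)r+4\delta_0\le1-\chi.$$
So (4) persists, and before the last step $r\le(1-\chi)^{1/\delta-1}+4\delta_0/\chi\le\Lambda\delta$. By (5), the last iterate is within $\delta_1=\Lambda\delta$ of $\pm w_{c_*}^\circ$. The value $\delta_1$ does not depend on the round $m$.

*A gap at the start of round $m$.* By Lemma C.1, the Gaussian vector $(w_c^{\circ\top}\Pi\xi)_c$ has covariance at least $\sigma^2I$. So each score of $\Pi\xi$, given the other coordinates, has density at most $B/\sigma$. Also $\mathbb E\|\Pi\xi\|^2\le2Q(2C+1)$.

Hence we can choose $t=1/\Lambda$ so that, except with probability $0.001/C$, all scores are at least $t$, any two differ by at least $t$, and $\|\Pi\xi\|\le1/t$. Set $\chi=\min\{t^2/4,\,1/(4B\sqrt C)\}$. Neither $t$ nor $\chi$ depends on $\delta$.

Assume inductively that $w_1,\dots,w_{m-1}$ are within $\delta_1$ of distinct local directions, up to sign. Then $(I-\sum_{l<m}w_lw_l^\top)\Pi\xi$ is within $2C\delta_1/t\le t/4$ of the projection of $\Pi\xi$ off those directions. Its largest score therefore belongs to a new direction and exceeds all others by at least $t/2$. Its norm is at most $2/t$. So (4) holds after normalization, which completes the induction. ∎

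The remaining phases commute with the symmetries. We therefore fix the order and signs as in Lemma C.2.

### C.2 Router Learning Stage

**Lemma C.3.** After Phase II, $\|a_c-\beta_c\|+\|\theta_c-\mu_c^\circ\|\le\Lambda\delta$ for every $c$.

*Proof.* By isolation,
$$\mathbb E^\circ[yH_i(z_c)]=\beta_{c,i}/C,\qquad\mathbb E^\circ[yH_k(z_c)P_cx]=\beta_{c,k}\,\mu_c^\circ/C.$$
Using $w_c$ for $w_c^\circ$ and $\hat{\mathbb E}$ for $\mathbb E^\circ$ changes these by at most $\Lambda\delta$. In particular $|a_{c,k}|\ge1/(2B)$, so dividing by it preserves the bound. ∎

### C.3 Expert Learning Stage

**Lemma C.4.** After Phase III and up to a symmetry, $\|\vartheta_0-\vartheta^*\|\le\Lambda\sqrt\delta$.

*Proof.* We have
$$P_c\,\mathbb E^\circ\big[\mathrm{He}_q(y)H_k(z_c)\big((x-\mu_c^\circ)(x-\mu_c^\circ)^\top-I\big)\big]P_c=\frac{\lambda'_{c,q}}C\,w_g^\circ w_g^{\circ\top}.$$
Indeed, isolation removes the other clusters. In cluster $c$, the part of $P_c(x-\mu_c^\circ)$ orthogonal to $w_g^\circ$ is standard Gaussian and independent of $(y,z_c,z_g)$.

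So each run for expert $c$ has $\|\hat A-\lambda w_g^\circ w_g^{\circ\top}\|\le\delta'=\Lambda\delta$, with $\lambda=\pm\lambda'_{c,q}/C$. By Lemma A.1, the largest of these values satisfies $\lambda_{\max}\ge1/(KC)$. In that run, Lemma A.4 puts the output within $2\delta^2$ of a top unit eigenvector. Its value is therefore at least $\lambda_{\max}-2\delta'$.

The selected output has at least this value, so $\lambda_{\max}(u_c^\top w_g^\circ)^2\ge\lambda_{\max}-3\delta'$. After a sign flip, $\|u_c-w_g^\circ\|\le\Lambda\sqrt\delta$.

Finally, for $k\le i\le p$,
$$\mathbb E^\circ[\mathrm{He}_2(y)H_k(z_c)H_i(z_g)]=\frac{2\beta_{c,k}s_c\gamma_i}C,\qquad\mathbb E^\circ y^2=1+\zeta^2+\frac1C\sum_c(1+s_c^2).$$
In the first identity only the cross term $2s_cf_c^*g^*$ survives. Thus $b_c$ and $\tau$ have error at most $\Lambda\sqrt\delta$. Combine these bounds with (2). ∎

### C.4 Joint Training Stage

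**Lemma C.5.** $\mathcal I(\vartheta^*)\succeq\Lambda^{-1}I$.

*Proof.* By Lemma A.2 and (2), it suffices to prove this at $\vartheta^\circ$. Take a direction $\Delta=((\dot\theta_c,\dot w_c,\dot u_c,\dot a_c,\dot b_c)_c,\dot\tau)$ and put $S=-\partial_\Delta\ell_{\vartheta^\circ}$. Write $X\approx0$ for $\|X\|\le\Lambda(\mathbb E^\circ S^2)^{1/2}$. We must show $\Delta\approx0$.

For tame $\psi$, Cauchy–Schwarz gives $\mathbb E^\circ[\psi S]\approx0$. This expectation equals $\partial_\Delta\mathbb E_\vartheta\psi$, so
$$\sum_c\mathbb E_c^\circ\Big[\psi\,\dot\theta_c^\top(x-\mu_c^\circ)+\partial_y\psi\,(L_c+G_c)+\frac{\dot\tau}2\partial_y^2\psi\Big]\approx0,\tag{6}$$
where
$$L_c=\sum_i\dot a_{c,i}H_i(z_c)+f_c^{*\prime}(z_c)\,\dot w_c^\top x,\qquad G_c=\sum_i\dot b_{c,i}H_i(z_g)+s_cg^{*\prime}(z_g)\,\dot u_c^\top x.$$

Fix $c$. Write $f=f_c^*$ and $\beta_j=\beta_{c,j}$, with coefficients outside $[k,p]$ set to zero. Every $G_{c'}$, and every $L_{c'}$ with $c'\ne c$, is affine in $z_c$. So if $\psi$ is $H_j(z_c)$ times a function of $(y,P_cx)$ and $j\ge2$, only cluster $c$ contributes to (6).

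*Step 1: components of $\dot w_c$ and $\dot\theta_c$ orthogonal to $w_c^\circ$.* Take $\psi=yH_j(z_c)\,e^\top(x-\mu_c^\circ)$, with $j\ge2$ and unit $e\perp w_c^\circ$. Then (6) reads
$$\beta_j\,e^\top\dot\theta_c+\sqrt{j+1}\,\beta_{j+1}\,e^\top\dot w_c\approx0.$$
The choice $j=k-1$ gives $P_c\dot w_c\approx0$, and hence $\dot w_c^\top\mu_c^\circ\approx0$. Then $j=k$ gives $P_c\dot\theta_c\approx0$.

*Step 2: the rest of the local task and router.* Take $\psi=yH_j(z_c)$ with $j\ge1$. Using Step 1,
$$(w_c^{\circ\top}\dot\theta_c)\,\mathbb E[zfH_j]+(w_c^{\circ\top}\dot w_c)\,\mathbb E[zf'H_j]+\dot a_{c,j}\approx0.$$
For $j\ge2$ the omitted terms vanish by isolation. For $j=1$ they vanish because every link is orthogonal to polynomials of degree at most two and has a derivative of mean zero.

Now use (1). The choice $j=k-2$ gives $w_c^{\circ\top}\dot w_c\approx0$. Next, $j=k-1$ gives $w_c^{\circ\top}\dot\theta_c\approx0$. Then $k\le j\le p$ gives $\dot a_c\approx0$.

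*Step 3: the global task.* Write $G_c=\tilde G+(w_c^{\circ\top}\dot u_c)s_cg^{*\prime}(z_g)z_c$, where $\tilde G$ depends only on $P_cx$. Take $\psi=y^2H_j(z_c)\varphi(P_cx)$, with $j\ge2$ and $\varphi$ tame. The $\dot\tau$ term vanishes, so by Steps 1 and 2,
$$\beta_j\,\mathbb E_c^\circ[\varphi\tilde G]+(w_c^{\circ\top}\dot u_c)\,s_c\,\mathbb E[zfH_j]\,\mathbb E_c^\circ[\varphi\,g^{*\prime}(z_g)]\approx0.$$
With $j=k-1$ and $\varphi=H_{k-1}(z_g)$, this says $ks_c\beta_k\gamma_k\,w_c^{\circ\top}\dot u_c\approx0$. With $j=k$ we then get $\mathbb E_c^\circ[\varphi\tilde G]\approx0$ for every tame $\varphi$. Make three choices in order, using (1) for $g^*$.

- For unit $e\perp w_c^\circ,w_g^\circ$, the choice $\varphi=H_{k-1}(z_g)\,e^\top(x-\mu_c^\circ)$ gives $s_c\sqrt k\,\gamma_k\,e^\top\dot u_c\approx0$.
- The choice $\varphi=H_{k-2}(z_g)$ gives $s_c\sqrt{k(k-1)}\,\gamma_k\,w_g^{\circ\top}\dot u_c\approx0$. Thus $\dot u_c\approx0$.
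- The choices $\varphi=H_i(z_g)$, $k\le i\le p$, then give $\dot b_c\approx0$.

*Step 4: the variance.* Steps 1–3 hold for every $c$. Taking $\psi=y^2$ now gives $\dot\tau\approx0$. ∎

Write $\mathcal I=\mathcal I(\vartheta^*)$ and $\|\Delta\|_{\mathcal I}^2=\Delta^\top\mathcal I\Delta$. Let $D=\dim\vartheta$, so that $d\le D\le KCd$.

**Lemma C.6.** Suppose $\|\vartheta_0-\vartheta^*\|\le\Lambda\sqrt\delta$ and $T\ge d/\delta$. Then $\|\hat\vartheta-\vartheta^*\|_{\mathcal I}\le400\sqrt{D/T}$, except with probability $0.006$.

*Proof.* Let $\mathcal L(\vartheta)=\mathbb E\ell_\vartheta$. The model is well specified, so $\nabla\mathcal L(\vartheta^*)=0$ and $\nabla^2\mathcal L(\vartheta^*)=\mathcal I$. Lemmas A.2 and C.5 give a fixed $\Gamma=\Lambda$ with $\mathcal I\succeq\Gamma^{-1}I$ such that, for $\Delta=\vartheta-\vartheta^*$ of norm at most $1/2$,
$$\|\nabla\mathcal L(\vartheta)-\mathcal I\Delta\|\le\Gamma\|\Delta\|^2,\quad\mathbb E\|\nabla\ell_\vartheta\|^2\le\Gamma d,\quad\mathbb E\|\nabla\ell_\vartheta-\nabla\ell_{\vartheta^*}\|^2\le\Gamma d\|\Delta\|^2.\tag{7}$$
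The last two bounds follow by summing over the $D$ coordinates.

Put $r=1/(2\Gamma^2)$ and $\Delta_t=\vartheta_t-\vartheta^*$. Let $t_*$ be the first time that $\|\Delta_t\|>r$. For $t<t_*$ we have $\Delta_t^\top\nabla\mathcal L(\vartheta_t)\ge\|\Delta_t\|^2/(2\Gamma)$, so
$$\mathbb E\big[\|\Delta_{t+1}\|^2\mid\text{past}\big]\le(1-\eta/\Gamma)\|\Delta_t\|^2+\eta^2\Gamma d.\tag{8}$$

Let $\omega=(d/T)^{1/3}\le\delta^{1/3}$, so that $\eta d=\omega^2$ and $\eta T=1/\omega$. Summing (8) for the stopped process gives
$$\mathbb P(t_*\le2T)\le r^{-2}(\|\Delta_0\|^2+2\Gamma\omega)\le0.001.$$
Iterating (8) and using $e^{-s}\le s^{-2}$ gives, for $t\ge T$,
$$\mathbb E\big[\|\Delta_t\|^2\mathbf 1\{t_*>t\}\big]\le e^{-1/(\Gamma\omega)}+\Gamma^2\omega^2\le2\Gamma^2\omega^2.\tag{9}$$

Write the gradient at step $t$ as $\mathcal I\Delta_t+g_t+e_t+\xi_t$, where $g_t=\nabla\ell_{\vartheta^*}(x_t,y_t)$ and $e_t=\nabla\mathcal L(\vartheta_t)-\mathcal I\Delta_t$. The variables $\xi_t\mathbf 1\{t_*>t\}$ are martingale differences. By (7) and (9), their second moments are at most $\Lambda d\omega^2$ for $t\ge T$. With bars denoting averages over $T\le t<2T$,
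$$\mathcal I(\hat\vartheta-\vartheta^*)=-\bar g+\omega(\Delta_T-\Delta_{2T})-\bar e-\bar\xi.$$

On the event $\{t_*>2T\}$ we may insert the indicator $\mathbf 1\{t_*>t\}$ in each summand. The last three terms then have expected norms at most $\Lambda\omega^2$, $\Lambda\omega^2$ and $\Lambda\omega\sqrt{d/T}$. Also $\mathbb E\|\mathcal I^{-1/2}\bar g\|^2=D/T$. Since $\omega^2=\omega^{1/2}\sqrt{d/T}$,
$$\mathbb E\big[\|\hat\vartheta-\vartheta^*\|_{\mathcal I}\,\mathbf 1\{t_*>2T\}\big]\le\sqrt{D/T}+\Lambda\delta^{1/6}\sqrt{d/T}\le2\sqrt{D/T}.$$
Markov's inequality finishes the proof. ∎

### C.5 Proof of Theorem 4.2

The failure probabilities above sum to less than $0.01$. Put $\Delta=\hat\vartheta-\vartheta^*$. Lemmas C.5 and C.6 give
$$\|\Delta\|_{\mathcal I}\le K\sqrt{Cd/T},\qquad\|\Delta\|\le\Lambda\sqrt{d/T}\le\frac1{2(1+\rho)}.$$
This proves (b).

For (a), differentiate $F_\vartheta(x)=\mathbb E_\vartheta[y\mid x]$ to get
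$$\partial_\Delta F_{\vartheta^*}(x)=-\mathbb E\big[(y-F^*(x))\,\partial_\Delta\ell_{\vartheta^*}\mid x\big].$$
Since $|w_i^{*\top}\mu_c|\le1$, we have $\mathbb Ey^2\le K$. Cauchy–Schwarz then gives $\mathbb E|\partial_\Delta F_{\vartheta^*}|\le K\|\Delta\|_{\mathcal I}$. By Lemma A.2, the Taylor remainder has $L^1$ norm at most $\Lambda\|\Delta\|^2\le\sqrt{d/T}$. This proves (a).

For (c), let $\vartheta$ be $\hat\vartheta$ or $\vartheta^*$. The bound on $\|\Delta\|$ gives $\|\theta_c-\mu_c\|\le1$ and $|w_m^\top\mu_c|,|u_m^\top\mu_c|\le2$. Hence $\mathbb E_cf_m^2\le K$ for all $m,c$.

Either output has the form $\sum_m\alpha_mf_m$ with convex weights $\alpha_m\le\min\{1,e^{h_m-h_c}\}$. For $m\ne c$, put $v=\theta_m-\theta_c$, so that $\|v\|\ge R-2$. Then
$$\mathbb E_c\alpha_m^2\le\mathbb E_ce^{(h_m-h_c)/2}=\exp\big(\tfrac12v^\top(\mu_c-\theta_c)-\tfrac18\|v\|^2\big)\le Ke^{-R^2/16}.$$
By Cauchy–Schwarz, either output is within $KCe^{-R^2/32}$ of $f_c$ in $L^1$ on cluster $c$. At $\vartheta^*$ this compares $F^*$ with $F_c^*$. At $\hat\vartheta$ it compares the soft and top-1 outputs. Part (a) and the triangle inequality give (c).

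Phases I–III use at most $\Lambda d\delta^{-9}$ samples. Each of their steps costs $\Lambda nd$ operations, and there are at most $\Lambda\delta^{-3}\log d$ steps. Each of the $2T$ steps of Phase IV uses one sample and $O(Cd)$ operations. This gives the stated sample and operation counts. ∎
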